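\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PRD}{\mathrm{PRD}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\renewcommand{\P}{\mathbf{P}}

\title{Online Ad Allocation with Predictions: A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Display Ads problem, impressions arrive one by one and must be
assigned on arrival to advertisers with limited budgets. \citet{spaeh23}
designed an algorithm for this problem that consults a predicted
allocation, and they bounded its robustness and consistency. We give a
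short analysis of the same algorithm. By counting the impressions above
each value level, we reduce robustness to a geometric sum and consistency
to evaluating one function at two endpoints. The resulting consistency is
exact for all budgets, given at least two advertisers. It implies the
published guarantee in every case in which that guarantee is true,
including the limit of large budgets. This qualification is needed: an
instance with two impressions violates the published formula for finite
budgets.
\end{abstract}

\section{Introduction}

A website that sells advertising has to assign each visitor to an
advertiser before it knows who will visit next. \citet{feldman09} modeled
this task as the Display Ads problem and gave an algorithm whose
competitive ratio approaches the optimal value $1-\frac1e$ as budgets
grow. Since past traffic says a lot about future traffic, one would like
to do better with the help of a forecast, while keeping a guarantee for
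days on which the forecast is wrong. \citet{spaeh23} achieved this by
making two small changes to the algorithm of \citet{feldman09}.

Their comparison of the algorithm to the forecast takes nine lemmas. It
rearranges the impressions of each advertiser, expands all thresholds into
one linear combination of impression values, and then moves mass between
the coefficients. We show that these three steps can be avoided.

\paragraph{Our Contributions}

We give a self-contained proof of the main theorem of \citet{spaeh23},
with one necessary correction. Robustness and consistency both follow from
a single lemma, which expresses the relevant quantities through the number
of impressions above a value level. At each level, the values and the
arrival order no longer matter, and what is left is an inequality in two
integers.

We obtain the published robustness in all cases. The published consistency
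is false when the trust parameter $\alpha$ is large compared to the
minimum budget $B$, for example when $B=2$ and $\alpha=4$. We prove the
best possible constant instead, so our bound implies the published one for
every choice of $\alpha$ and budgets for which the latter holds. We also
verify directly that this is the case whenever $\alpha\le2$ or
$B\ge4\alpha$.

\subsection{Preliminaries}

\paragraph{Problem Definition}

We are given finitely many advertisers $a$ with integer budgets $B_a\ge1$,
and we set $B\coloneqq\min_aB_a$. Impressions $t=1,\dots,T$ arrive in
adversarial order. Impression $t$ reveals a value $w_{at}\ge0$ for every
advertiser and must then be given to at most one of them. A
\emph{solution} gives at most $B_a$ impressions to each advertiser $a$,
and $\OPT$ is the largest total value of a solution.

\paragraph{Free Disposal Model}

An online algorithm may discard an impression that it allocated earlier.
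We write $\ALG_a$ for the total value of the at most $B_a$ impressions
that $a$ holds in the end, and $\ALG\coloneqq\sum_a\ALG_a$.

\paragraph{Algorithms with Predictions}

The prediction is a solution that is revealed online: impression $t$
arrives together with its predicted advertiser $\PRD(t)$. We denote the
value of this solution by $\PRD$. An algorithm has \emph{robustness} $R$
and \emph{consistency} $C$ if $\ALG\ge R\cdot\OPT$ and
$\ALG\ge C\cdot\PRD$ on all inputs.

\subsection{Related Work}

\paragraph{Online Ad Allocation with Predictions}

\citet{mahdian07} introduced predicted allocations for the Ad Words
problem, and \citet{spaeh23} carried the idea over to Display Ads and the
generalized assignment problem. \citet{choo25} and \citet{lindermayr26}
obtain better trade-offs for vertex-weighted fractional matching and for
Ad Words. They analyze different algorithms and do not cover arbitrary
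edge values with free disposal. We are not aware of another proof of the
theorem of \citet{spaeh23}, or of an earlier counterexample to its
finite-budget form.

\paragraph{Worst-Case Algorithms}

Exponential averaging and its primal-dual analysis are due to
\citet{feldman09}. The idea of accounting for each value level separately
under free disposal is due to \citet{devanur16}. It is also the basis of
the edge-weighted matching algorithm of \citet{fahrbach20}. We take this
idea from these works.

\section{The Algorithm}

\paragraph{Algorithm Overview}

Fix a parameter $\alpha\ge1$. For a budget $n$ and an integer $k\ge0$, let
\[
r_n\coloneqq\Big(1+\frac1n\Big)^{\alpha},\quad
E_n\coloneqq r_n^n,\quad
\alpha_n\coloneqq n(r_n-1),\quad
\kappa_n\coloneqq\frac{E_n}{E_n-1},\quad
f_n(k)\coloneqq\frac{r_n^{\min\{k,n\}}-1}{E_n-1}.
\]
The function $f_n$ increases from $f_n(0)=0$ to $f_n(n)=1$ and is constant
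afterwards. Algorithm~\ref{alg:main} is the algorithm of \citet{spaeh23}
in this notation; they write $e_n^\alpha$ for $E_n$. Each advertiser has a
threshold $\beta_a$, which is a convex combination of the values it holds.
The algorithm maximizes the discounted gain $w_{at}-\beta_a$, but favors
the predicted advertiser by a factor of $\alpha_B$. Leaving an impression
unallocated is modeled by a dummy advertiser whose values and threshold
are always $0$. The dummy takes part in Lines~\ref{line:max}
and~\ref{line:test}, and we omit it everywhere else.

\begin{algorithm}[ht]
\caption{Exponential Averaging with Predictions \citep{spaeh23}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Give each advertiser $a$ a total of $B_a$ placeholders of value $0$, and set $\beta_a\gets0$
\FOR{$t=1,\dots,T$}
\STATE $b\gets\PRD(t)$ and $c\gets\arg\max_a\{w_{at}-\beta_a\}$\label{line:max}
\STATE Set $a\gets b$ if $\alpha_B(w_{bt}-\beta_b)\ge w_{ct}-\beta_c$, and $a\gets c$ otherwise\label{line:test}
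\STATE Give $t$ to $a$ and discard an impression of least value held by $a$
\STATE $\beta_a\gets\sum_{j=1}^{B_a}v_j\big(f_{B_a}(j)-f_{B_a}(j-1)\big)$, where $v_1\ge\dots\ge v_{B_a}$ are the values held by $a$\label{line:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees}

Define
\[
\tau\coloneqq1+\frac{\kappa_B}{\alpha_B}-\frac1{\alpha_B^2},\qquad
\lambda\coloneqq1+\frac{\ln E_B}{E_B-1},\qquad
\sigma\coloneqq1+\max_a\max_{m\in\{1,\dots,B_a\}}\Big(\frac{B_a}{m}-1\Big)f_{B_a}(m).
\]
Theorem~1 of \citet{spaeh23} asserts the following robustness and
consistency, shown with their limits as $B\to\infty$:
\begin{align*}
R(\alpha)&\coloneqq\frac1{\alpha_B\kappa_B}\;\to\;\frac{e^\alpha-1}{\alpha e^\alpha},\\
C(\alpha)&\coloneqq\frac1{\max\{\tau,\lambda\}}\;\to\;
\left(1+\frac1{e^\alpha-1}\max\left\{\frac1\alpha\Big(e^\alpha-\frac{e^\alpha-1}{\alpha}\Big),\alpha\right\}\right)^{-1}.
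\end{align*}

\begin{thm}\label{thm:main}
Let $C^*(\alpha)\coloneqq1/\max\{\tau,\sigma\}$. For all $\alpha\ge1$ and
all budgets, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\ALG\ge\max\{R(\alpha)\cdot\OPT,\;C^*(\alpha)\cdot\PRD\}.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] \emph{(Closed form)} If $\alpha\le2$ or $B\ge4\alpha$, then
$C^*(\alpha)\ge C(\alpha)$.
\item[(ii)] \emph{(Tightness)} If $C^*(\alpha)<C(\alpha)$, then
$\ALG<C(\alpha)\cdot\PRD$ on some instance with the given budgets. If
there are at least two advertisers, then no constant larger than
$C^*(\alpha)$ is a valid consistency for the given budgets.
\end{enumerate}
\end{thm}

We prove \eqref{eq:main} in Section~\ref{sec:analysis}, part (ii) in
Section~\ref{sec:hard}, and part (i) in Appendix~\ref{sec:closed}.

\paragraph{Comparison to Prior Work}

We use no result of \citet{spaeh23} without proof, but we share several
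ingredients with them. In the numbering of their arXiv version, our
inequality \eqref{eq:charge} is their Lemma~3. The quantities $\tau$ and
$\sigma$ arise in their Lemma~9, which also distinguishes cases by the
sign of an exponential term, so $C^*(\alpha)$ is implicit in their work.
The stationary point computation in our appendix comes from their
Lemma~11. That lemma is also the source of the error: its last comparison
is carried out only for $B\to\infty$.

The simplification lies between \eqref{eq:charge} and the final constant.
We apply the level decomposition to a \emph{subset} of an advertiser's
impressions, namely those that it received against the prediction. As a
result, Lemmas~\ref{lem:levels} and~\ref{lem:counts} below replace their
Lemmas~4--10. The same decomposition yields robustness in one line.

\section{Analysis}\label{sec:analysis}

\paragraph{Notation}

Let $\X_a$ be the set of impressions that the algorithm ever gives to $a$,
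and let $\P_a$ be the set of impressions predicted for $a$. We write
$\beta_a^{(t)}$ for the threshold after impression $t$, and
$[t]\coloneqq\{1,\dots,t\}$. The \emph{gain} of $t\in\X_a$ is
$g_t\coloneqq w_{at}-\beta_a^{(t-1)}$, and an unallocated impression has
gain $0$. For all $n\ge B$,
\begin{equation}\label{eq:mono}
E_n\ge E_B,\qquad\kappa_n\le\kappa_B,\qquad1\le\alpha_n\le\alpha_B,
\end{equation}
since $(1+1/n)^n$ increases in $n$ and $\alpha_n$ is the slope of the
chord of the convex function $y^\alpha$ over $[1,1+1/n]$. Because of the
dummy, the maximum in Line~\ref{line:max} is non-negative. Either outcome
of Line~\ref{line:test} thus gives $g_t\ge0$ and
\begin{align}
w_{at}&\le\beta_a^{(t-1)}+\alpha_B\,g_t&&\text{for all $a$ and $t$.}\label{eq:any}\\
\intertext{If the algorithm departs from the prediction, then the test in Line~\ref{line:test} has failed, so}
w_{at}&\le\beta_a^{(t-1)}+g_t/\alpha_B&&\text{for all $t\in\P_a\setminus\X_a$.}\label{eq:pred}
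\end{align}

\paragraph{Value Levels}

Whenever we consider a single advertiser $a$, we abbreviate
$n\coloneqq B_a$ and $f\coloneqq f_n$. If $a$ received $k$ impressions of
value $1$, its threshold would be $f(k)$ and their total gain would be
\[
G(k)\coloneqq\sum_{j=0}^{k-1}\big(1-f(j)\big).
\]
The function $G$ is non-decreasing, and constant for $k\ge n$. Summing the
geometric series gives
\begin{equation}\label{eq:geom}
G(k)=\kappa_nk-\frac{n}{\alpha_n}f(k)\qquad\text{for }0\le k\le n,
\end{equation}
and hence, by \eqref{eq:mono},
\begin{equation}\label{eq:unit}
nf(k)+\alpha_BG(k)\le\alpha_B\kappa_B\min\{k,n\}\qquad\text{for all }k\ge0.
\end{equation}
The next lemma reduces arbitrary values to this situation. For
$\Y\subseteq\X_a$ and a level $\theta\ge0$, let
$N_\Y=N_\Y(\theta)\coloneqq|\{t\in\Y:w_{at}>\theta\}|$.

\begin{lem}\label{lem:levels}
For every advertiser $a$, time $t$, and subset $\Y\subseteq\X_a$,
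\[
\ALG_a=\int_0^\infty\min\{N_{\X_a},n\}\,d\theta,\qquad
\beta_a^{(t)}=\int_0^\infty f(N_{\X_a\cap[t]})\,d\theta,\qquad
\sum_{s\in\Y}g_s\le\int_0^\infty G(N_\Y)\,d\theta.
\]
In particular, thresholds never decrease.
\end{lem}

\begin{proof}
As gains are non-negative, a new impression is worth at least the smallest
value that $a$ holds. After time $t$, advertiser $a$ therefore holds the
$n$ largest values $v_1\ge\dots\ge v_n$ of $\X_a\cap[t]$, padded with
zeros. This means that
$v_j=\int_0^\infty\mathbf 1[j\le N_{\X_a\cap[t]}]\,d\theta$. Summing over
$j$ for $t=T$ gives the first identity. Substituting into
Line~\ref{line:update} and telescoping gives the second.

Since $f$ is non-negative and non-decreasing, the second identity shows
for $s\in\Y$ that
\[
g_s=w_{as}-\beta_a^{(s-1)}\le\int_0^{w_{as}}\big(1-f(N_{\Y\cap[s-1]})\big)\,d\theta.
\]
Fix $\theta$. As $s$ runs through the impressions in $\Y$ with
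$w_{as}>\theta$, the count $N_{\Y\cap[s-1]}$ runs through
$0,1,\dots,N_\Y-1$. The integrands thus add up to $G(N_\Y)$.
\end{proof}

\paragraph{Robustness}

We sum \eqref{eq:any} over the pairs $(a,t)$ of an optimum solution, and
then apply Lemma~\ref{lem:levels} with $\Y=\X_a$ and \eqref{eq:unit}:
\[
\OPT\le\sum_a\Big(B_a\beta_a^{(T)}+\alpha_B\sum_{t\in\X_a}g_t\Big)
\le\sum_a\int_0^\infty\big(nf(N_{\X_a})+\alpha_BG(N_{\X_a})\big)\,d\theta
\le\alpha_B\kappa_B\,\ALG.
\]

\paragraph{Consistency}

We sum \eqref{eq:pred} over all $a$ and $t\in\P_a\setminus\X_a$. Each such
impression is either unallocated or lies in $\X_b\setminus\P_b$ for
another advertiser $b$. Since $|\P_a|\le B_a$, we obtain
\begin{equation}\label{eq:charge}
\PRD\le\sum_a\Big(\sum_{t\in\P_a\cap\X_a}w_{at}
+\big(B_a-|\P_a\cap\X_a|\big)\beta_a^{(T)}
+\frac1{\alpha_B}\sum_{t\in\X_a\setminus\P_a}g_t\Big).
\end{equation}
Fix $a$, and let $k\coloneqq N_{\X_a}(\theta)$ and
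$m\coloneqq N_{\P_a\cap\X_a}(\theta)$. The first term in the parentheses
equals $\int_0^\infty m\,d\theta$, and $m\le|\P_a\cap\X_a|\le n$ at every
level. By Lemma~\ref{lem:levels} with $\Y=\X_a\setminus\P_a$, the summand
of $a$ is thus at most $\int_0^\infty F(k,m)\,d\theta$, where
\[
F(k,m)\coloneqq m+(n-m)f(k)+\frac{G(k-m)}{\alpha_B}.
\]

\begin{lem}\label{lem:counts}
Let $\rho\coloneqq\max\{\tau,\sigma\}$. Then $F(k,m)\le\rho\min\{k,n\}$
for all integers $k$ and $m$ with $0\le m\le\min\{k,n\}$.
\end{lem}

\begin{proof}
If $k=m$, then $F(k,m)=m+(n-m)f(m)\le\sigma m$. If $k\ge n$, then
$F(k,m)\le n+G(n)/\alpha_B\le\tau n$ by \eqref{eq:unit}. For
$m\le k\le n$, identity \eqref{eq:geom} shows that
\[
F(k,m)-\rho k=c_0+c_1r_n^k-\Big(\rho-\frac{\kappa_n}{\alpha_B}\Big)k,
\]
where $c_0$ and $c_1$ do not depend on $k$. By \eqref{eq:mono}, we have
$\rho\ge\tau\ge\kappa_n/\alpha_B$. The right-hand side is therefore convex
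in $k$ if $c_1\ge0$, and decreasing if $c_1<0$. Either way it is largest
at $k=m$ or at $k=n$, where we have seen that it is at most $0$.
\end{proof}

Integrating over $\theta$ and summing over $a$ gives
$\PRD\le\rho\cdot\ALG$. This completes the proof of
\eqref{eq:main}.\qed

\section{Hard Instances}\label{sec:hard}

We now prove part (ii) of Theorem~\ref{thm:main} by turning the two
endpoints in Lemma~\ref{lem:counts} into instances. Let
$\epsilon\in(0,1)$. All values that we do not specify are $0$.

\paragraph{An Instance for $\sigma$}

Let $a$ and $m$ attain the maximum in the definition of $\sigma$. We
present $m$ impressions of value $1$ for $a$, followed by $n-m$
impressions of value $(1-\epsilon)f(m)$ for $a$. All of them are predicted
for $a$. The algorithm gives the first $m$ to $a$, which raises $\beta_a$
to $f(m)$, so $a$ receives none of the others. Hence $\ALG=m$ and
$\PRD\ge(1-\epsilon)\sigma m$.

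If $C^*(\alpha)<C(\alpha)$, then $\sigma>1/C(\alpha)$. For small
$\epsilon$, this instance proves the first claim of (ii).

\paragraph{An Instance for $\tau$}

Let $a$ have budget $B$ and let $b$ be another advertiser. For
$j=0,\dots,B-1$, we present an impression of value $1$ for $a$ and
$(1-\epsilon)(1-f(j))/\alpha_B$ for $b$, and predict $b$. By induction,
this impression finds $\beta_a=f(j)$ and $\beta_b=0$, and it goes to $a$.
We then present $B$ impressions of value $1-\epsilon$ for $a$ and predict
$a$. Since now $\beta_a=1$, none of them goes to $a$. Hence $\ALG=B$, and
\eqref{eq:geom} gives
$\PRD=(1-\epsilon)(G(B)/\alpha_B+B)=(1-\epsilon)\tau B$. Letting
$\epsilon\to0$ in both instances proves the second claim of (ii).\qed

\paragraph{A Counterexample to the Published Formula}

Take $\alpha=4$ and one advertiser with budget $2$. Then $r_2=81/16$,
$\alpha_B=65/8$, and $E_B=6561/256$, which gives $\tau<1.113$ and
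$\lambda<1.132$. Two impressions of values $1$ and $0.16$ arrive, both
predicted for this advertiser. After the first, the threshold is
$f_2(1)=16/97>0.16$, so the second stays unallocated. We obtain
\[
\ALG=1<\frac{1.16}{1.132}<C(\alpha)\cdot\PRD.
\]
The formula also fails for every other fixed $B\ge2$ once $\alpha$ is
large enough. Indeed, as $\alpha\to\infty$, the choice $m=B-1$ gives
$\sigma-1\ge\frac{1-o(1)}{(B-1)r_B}$, whereas
$\tau-1=\frac{1+o(1)}{Br_B}$ and $\lambda-1=o(1/r_B)$.

\section*{Conclusion}

Counting impressions level by level gives a short proof of both guarantees
for exponential averaging with predictions. It also explains the two terms
of the consistency: $\sigma$ is the loss from rejecting predicted
impressions while budget remains, and $\tau$ is the loss from filling a
budget against the prediction. \textbf{Limitations:} The condition in
Theorem~\ref{thm:main}(i) is only sufficient; the exact criterion for the
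published formula is $\sigma\le\max\{\tau,\lambda\}$. We do not treat the
separate results on the generalized assignment problem in the appendix of
\citet{spaeh23}.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Closed Form)}\label{sec:closed}

Let $L\coloneqq\ln E_B\le\alpha$. For a budget $n\ge B$ and
$x=m/n\in(0,1]$, the concavity of $y\mapsto y^x$ and \eqref{eq:mono} give
\[
f_n(m)=\frac{E_n^x-1}{E_n-1}\le\frac{E_B^x-1}{E_B-1}.
\]
To prove $\sigma\le\max\{\lambda,\tau\}$, it is therefore enough to show
for $x\in(0,1)$ that
\[
h(x)\coloneqq\Big(\frac1x-1\Big)\big(e^{Lx}-1\big)\le\max\{L,p\},
\qquad\text{where }
p\coloneqq(E_B-1)(\tau-1)=\frac{e^L}{\alpha_B}-\frac{e^L-1}{\alpha_B^2}.
\]
A termwise comparison of power series shows that
\begin{equation}\label{eq:exp}
1\le\frac{e^s-1}{s}\le\frac1{1-s/2}\qquad\text{for }0<s<2.
\end{equation}
If $L\le2$, then \eqref{eq:exp} gives $h(x)\le L(1-x)/(1-Lx/2)\le L$. This
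covers all $\alpha\le2$.

Now let $L>2$ and $B\ge4\alpha$. The function $h$ extends continuously to
$[0,1]$ with $h(0)=L$ and $h(1)=0$, so it remains to consider interior
points with $h'(x)=0$. At such a point, $e^{Lx}-1=Lx(1-x)e^{Lx}$. With
$y\coloneqq L(1-x)$, this yields
\[
Le^{-L}h(x)=y^2e^{-y}\le4e^{-2}<0.542.
\]
On the other hand, $\alpha_B=B(e^{L/B}-1)$, so \eqref{eq:exp} with
$s=L/B\le\frac14$ shows that $u\coloneqq L/\alpha_B$ lies in
$[\frac78,1]$. The function $(1-e^{-L})/L=\int_0^1e^{-Lz}\,dz$ decreases
in $L$ and is below $0.433$ at $L=2$. Thus
\[
Le^{-L}p=u-\frac{1-e^{-L}}{L}\,u^2\ge u-0.433\,u^2
\ge\frac78-0.433\cdot\frac{49}{64}>0.543,
\]
where we used that $u-0.433\,u^2$ increases on $[0,1]$. Hence
$h(x)\le p$.\qed

\end{document}
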